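# Staircase Adaptation: How Far a Fixed Transform Can Improve Low-Rank Approximation of Gaussian Weight Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Du et al. (2025) measure the expressivity of a fine-tuning adapter by how well it approximates an i.i.d. Gaussian matrix, and they rank cosine adaptation with selected locations (LoCA) above low-rank adaptation (LoRA). In the same model, we ask how much LoRA can gain when its rank-$r$ product passes through an arbitrary fixed linear map. The rank-one case already includes every bilinear adapter.

Over the complex numbers it gains nothing: the identity is stochastically optimal for every size and rank. Over the reals, a fixed mask lets the low-rank factors select locations. For $K\times K$ matrices with $r/K$ small, this raises the expected captured energy from about $4Kr$ to at least $4.6Kr$. No real bilinear adapter with $2Kr$ parameters exceeds $7Kr$, and all of them lose to the best $Kr$ cosine coefficients when $K\ge48r$.

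For real $p\times q$ matrices with $q\log^3p=o(p)$ and $r=o(q)$, our bounds match to second order. The optimum is $rp+(2\sqrt2+o(1))r\sqrt{pq}$, and the mask attains it, whereas LoRA captures $rp+(2+o(1))r\sqrt{pq}$. All results concern best approximation rather than training.

## 1 Introduction

Parameter-efficient fine-tuning describes the update of a pre-trained weight matrix by a small number of trainable variables. LoRA (Hu et al., 2022) uses a product $BA$ of two thin factors. Many of its successors apply a frozen linear map to such a product. HiRA (Huang et al., 2025) multiplies it entrywise by the pre-trained weights. KronA (Edalati et al., 2022) rearranges the entries of a rank-one product, and VeRA (Kopiczko et al., 2024) is a linear function of the outer product of two scaling vectors.

Frequency-domain methods instead learn a sparse spectrum (Gao et al., 2024). To compare the two designs, Du et al. (2025) model the full update as an i.i.d. Gaussian matrix. Their Theorems 1 and 2, which rest partly on numerical evaluation, put rank $r$ below the best $Kr$ coefficients of the discrete cosine transform (DCT). The budgets are equal when each location counts as one parameter. That comparison treats plain LoRA. Their appendix discusses variants individually and doubts that one theorem can cover them. This leaves open how far the low-rank side can be improved, and whether a better variant could overturn the ranking.

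We address both questions for all fixed linear maps at once. For complex Gaussian targets, we prove that no map improves on the identity. For real targets, this yields an error lower bound that keeps every bilinear adapter of the same budget behind LoCA when $K\ge48r$.

We then show that real LoRA can nevertheless be improved. With a steep mask on the cosine spectrum, its factors select frequencies along lattice paths without storing any index. We call this *staircase adaptation*. It improves the captured energy by a constant factor on square matrices when $r/K$ is small. When $q\log^3p=o(p)$ and $r=o(q)$, it is optimal to second order among all linear maps.

## 2 Preliminary Analysis of Transformed Low-Rank Adapters

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A standard Gaussian over $\mathbb R$ has independent $\mathcal N(0,1)$ entries. Over $\mathbb C$ it is $(g_1+ig_2)/\sqrt2$, with $g_1,g_2$ independent real standard Gaussians. Unmarked matrix norms are Frobenius norms, and implied constants are absolute.

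A *cone* is a set $X$ closed under multiplication by $\mathbb F$. The energy it captures from a target $g$ is

$$
\Gamma(g,X)=\|g\|^2-\inf_{x\in X}\|g-x\|^2=\sup_{x\in X,\ \|x\|\le1}|\langle g,x\rangle|^2 .
$$

Throughout, $1\le r\le q\le p$ and $\mathcal R_r=\{BA: B\in\mathbb F^{p\times r},\ A\in\mathbb F^{r\times q}\}$. For a linear map $T:\mathbb F^{p\times q}\to\mathbb F^D$ and a standard Gaussian $g\in\mathbb F^D$, define the *gain*

$$
\mathcal G_{\mathbb F}(T)=\mathbb E\,\Gamma(g,T\mathcal R_r).
$$

The expected reconstruction error used by Du et al. is $D-\mathcal G_{\mathbb F}(T)$, so an upper bound on gain is a lower bound on error. The dimension $D$ and the conditioning of $T$ are unrestricted. Random maps independent of the target are covered by conditioning on them.

A *bilinear adapter* is a bilinear map $f:\mathbb F^p\times\mathbb F^q\to\mathbb F^D$, and it has $p+q$ parameters. Since $f(b,a)=T(ba^\top)$ for some linear $T$, these adapters form the case $r=1$.

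For plain LoRA, $\Gamma(g,\mathcal R_r)$ is the sum of the $r$ largest squared singular values of $g$. We write

$$
\Lambda=\mathcal G_{\mathbb C}(\mathrm{id}).
$$

The following baseline estimates are routine consequences of known results.

**Proposition 1.**

(a) *Over either field,* $\mathcal G_{\mathbb F}(\mathrm{id})=r(\sqrt p+\sqrt q)^2+O(r\sqrt{pr})$. *Moreover,*

$$
\Lambda\le r(\sqrt p+\sqrt q)^2,\qquad \mathcal G_{\mathbb R}(\mathrm{id})\le r(\sqrt p+\sqrt q)^2+r .
$$

(b) *If $K\ge48r$, the $Kr$ DCT coefficients of largest magnitude of a real standard Gaussian $K\times K$ matrix have expected total energy greater than $7.07Kr$.*

## 3 Comparison between Transformed Low-Rank and Frequency-Space Adaptation

A unitary $T$ leaves the gain unchanged. A general $T$ distorts the angles between low-rank matrices, and might spread them more usefully around the sphere. In the complex case this never helps.

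**Theorem 1.** *Let $T:\mathbb C^{p\times q}\to\mathbb C^D$ be complex linear. Let $g\in\mathbb C^D$ and $G\in\mathbb C^{p\times q}$ be standard Gaussians. For every $t>0$,*

$$
\mathbb P\big(\Gamma(g,T\mathcal R_r)>t\big)\le\mathbb P\Big(\sum_{i\le r}\sigma_i(G)^2>t\Big).
$$

*In particular $\mathcal G_{\mathbb C}(T)\le\Lambda$, and a complex bilinear adapter with $N$ parameters has gain at most $2N$.*

The identity gives equality in the displayed bound. By Proposition 1, complex $K\times K$ LoRA with $r=o(K)$ is also asymptotically optimal among all complex bilinear adapters with $2Kr$ parameters.

The proof bounds the left side using the dimension of a space of polynomials. An invertible $T$ cannot change that dimension, and for $T=\mathrm{id}$ the bound is exact.

Complexifying a real adapter gives a bound in the setting of Du et al.

**Theorem 2.** *For every real linear $T$,*

$$
\mathcal G_{\mathbb R}(T)\le2\Lambda-rp\le r\big(p+4\sqrt{pq}+2q\big).
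$$

*A real bilinear adapter with $N$ parameters therefore has gain at most $7N/2$.*

*In particular, let $W$ be a real standard Gaussian $K\times K$ matrix, and let $\hat W_D$ retain its $Kr$ DCT coefficients of largest magnitude. If $K\ge48r$, every real bilinear adapter $f$ with values in $\mathbb R^{K\times K}$ and at most $2Kr$ parameters satisfies*

$$
\mathbb E\inf_{b,a}\|W-f(b,a)\|^2\ \ge\ K^2-7Kr\ >\ \mathbb E\|W-\hat W_D\|^2 .
$$

The condition $K\ge48r$ holds for the ranks in the main RoBERTa, LLaMA and ViT experiments of Du et al.

## 4 Staircase Adaptation

### 4.1 Mask-Based Reparameterization

Let $\mathcal D$ denote the orthonormal two-dimensional DCT. For $\tau>0$, consider the adapter

$$
\Delta W=T_\tau(BA)=\mathcal D^{-1}(M_\tau\odot BA),\qquad (M_\tau)_{ij}=e^{-\tau(i-j)^2}.
$$

It has exactly the trainable parameters of LoRA. The DCT does not affect its gain, but it lets us read the entries as frequencies.

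A *staircase* is a path of cells from $(1,1)$ to $(p,q)$ in which each step increases one index by one. Let $\mathcal U_r$ be the collection of unions of $r$ staircases.

**Proposition 2.** *If a real matrix $X$ is supported on some $U\in\mathcal U_r$, then its distance from $M_\tau\odot\mathcal R_r$ tends to zero as $\tau\to\infty$. Consequently, for a real standard Gaussian $p\times q$ matrix $g$,*

$$
\liminf_{\tau\to\infty}\mathcal G_{\mathbb R}(T_\tau)\ \ge\ \mathbb E\max_{U\in\mathcal U_r}\sum_{(i,j)\in U}g_{ij}^2. \tag{1}
$$

The same mask serves all staircases. The orders of magnitude of the entries of $B$ and $A$ choose the locations, and their remaining freedom sets the coefficients.

### 4.2 Square Matrices

The maximum in (1) is a last-passage percolation time. For complex targets its weights would be exponential, and its mean would be exactly $\Lambda$ (Johansson, 2000; Doumerc, 2003). For real targets the weights are $\chi^2_1$. They have the same mean but are more dispersed, which favors selection.

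**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. If $p=q=K$ and $r\le c_0K$, then for all sufficiently large $\tau$, depending on $K$ and $r$,*

$$
\mathcal G_{\mathbb R}(T_\tau)\ge4.6\,Kr,\qquad\text{whereas}\qquad \mathcal G_{\mathbb R}(\mathrm{id})\le(4K+1)r .
$$

Thus Theorem 1 fails over the reals by a constant factor.

### 4.3 Tall Matrices

On sufficiently tall matrices, the advantage of $\chi^2_1$ weights is governed by their standard deviation $\sqrt2$. No other linear map does better to this order.

**Theorem 4.** *Let $p\ge2$ and $\varepsilon=rp^{1/4}(q\log p)^{3/4}+rq\log p$. Both $\sup_T\mathcal G_{\mathbb R}(T)$, taken over all real linear maps and all output dimensions, and $\liminf_{\tau\to\infty}\mathcal G_{\mathbb R}(T_\tau)$ equal*

$$
rp+\sqrt2\,(\Lambda-rp)+O(\varepsilon).
$$

*If $q\log^3p=o(p)$ and $r=o(q)$, both are*

$$
rp+\big(2\sqrt2+o(1)\big)r\sqrt{pq},\qquad\text{whereas}\qquad \mathcal G_{\mathbb R}(\mathrm{id})=rp+\big(2+o(1)\big)r\sqrt{pq}.
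$$

LoRA already gains $rp$ with a frozen full-rank $A$. In this regime, the best transform multiplies the benefit of also learning $A$ by $\sqrt2+o(1)$.

## 5 Related Work

The closest work is Du et al. (2025), whose model and parameter accounting we adopt. Our proofs do not use their theorems. Li et al. (2026) compare the ranges of adapters by inclusion. For finite dictionaries, Akçakaya and Tarokh (2007) and Mulayoff and Michaeli (2018) bound approximation error through union bounds.

For polynomial images, the closest general result we know is the covering bound of Zhang and Kileel (2023); see also Lotz (2012) on tubes around varieties. It gives gain $O(N\log D)$ for an $N$-parameter bilinear adapter, which cannot separate such adapters from LoCA. Theorems 1 and 2 have no dependence on $D$, and the constant in Theorem 1 is optimal. Theorem 1 resembles Šidák's (1967) inequality in making the uncorrelated configuration extremal.

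Several ingredients are borrowed. Turning algebraic multiplicity into distance is central to complex plank theorems (Glazyrin et al., 2022). Averaging tensor powers is standard in quantum information (Harrow, 2013), as is reading spectra from Young diagrams (Keyl and Werner, 2001).

Proposition 2 makes explicit part of the classical degeneration of determinantal varieties to lattice paths (Sturmfels, 1990; Herzog and Trung, 1992). Nearest points on rescaled toric varieties were studied by Helmer and Sturmfels (2016). Convex comparison of percolation weights follows van den Berg and Kesten (1993), and our smooth-maximum interpolation follows Chatterjee (2005). Universality of last-passage times in thin rectangles is known (Bodineau and Martin, 2005). What Theorem 4 adds is that this value is optimal over all linear images of $\mathcal R_r$.

## 6 Conclusion

For i.i.d. Gaussian targets, a fixed linear map cannot improve complex LoRA. It can improve real LoRA, but no bilinear adapter of the same budget reaches optimally located cosine coefficients when $K\ge48r$. In the tall regime of Theorem 4, staircase adaptation is optimal to second order.

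We have not determined the best constant for real square matrices with small $r/K$, which lies between $4.6$ and $7$. Our masks are also severely ill-conditioned, and we make no claim that gradient training finds their best approximations.

## Appendix A: Known Results Used

**(F1)** Give the cells of a $p\times q$ grid independent exponential weights of mean one. Let $L_r(p,q)$ be the largest total weight of a set in $\mathcal U_r$. Then $L_r(p,q)$ has the law of $\sum_{i\le r}\sigma_i(G)^2$ for a complex standard Gaussian $G$ (Johansson, 2000, for $r=1$; Doumerc, 2003). The usual statement uses disjoint paths, which is equivalent for nonnegative weights. Also, $L_1(jp,jq)/j\to(\sqrt p+\sqrt q)^2$ in probability as $j\to\infty$ (Rost, 1981).

**(F2)** The singular values of a standard Gaussian in $\mathbb F^{p\times q}$ have the law of those of an upper bidiagonal $q\times q$ matrix $J$ with independent entries. Here $J_{ii}$ and $J_{i,i+1}$ are norms of standard Gaussians in $\mathbb F^{p-i+1}$ and $\mathbb F^{q-i}$ (Dumitriu and Edelman, 2002). Over $\mathbb R$, $\mathbb E\sigma_1\le\sqrt p+\sqrt q$ (Davidson and Szarek, 2001).

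**(F3)** The ordered squared singular values of a complex standard Gaussian have density proportional to $h(x)e^{-\sum_i x_i}$ (James, 1964), where

$$
h(x)=\prod_{i<j\le q}(x_i-x_j)^2\prod_{i\le q}x_i^{p-q}.
$$

**(F4)** Let $V^p_\lambda$ be the irreducible representation of $GL_p(\mathbb C)$ with highest weight $\lambda$, padded with zeros. Then

$$
\operatorname{Sym}^n(\mathbb C^p\otimes\mathbb C^q)=\bigoplus_\lambda V_\lambda^p\otimes V_\lambda^q,\qquad \dim V^p_\lambda=\prod_{i<j\le p}\frac{\lambda_i-\lambda_j+j-i}{j-i},
$$

where $\lambda$ runs over partitions of $n$ with at most $q$ parts. Every weight $w$ of $V_\lambda^p$ satisfies $\sum_{i\le r}w_i\le\sum_{i\le r}\lambda_i$ (Fulton and Harris, 1991).

**(F5)** If $m\ge n$, then $m$ real polynomials of degree at most $\ell$ in $n$ variables realize at most $(8e\ell m/n)^n$ sign patterns in $\{-1,0,1\}^m$ (Warren, 1968; Goldberg and Jerrum, 1995).

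## Appendix B: Derivation of Proposition 1

**Part (a).** Joining staircases in $j$ diagonal blocks shows that $L_1(jp,jq)$ dominates a sum of $j$ independent copies of $L_1(p,q)$. By (F1) and the law of large numbers, $\mathbb E\sigma_1^2\le(\sqrt p+\sqrt q)^2$ over $\mathbb C$. Over $\mathbb R$, the Gaussian Poincaré inequality gives $\operatorname{Var}\sigma_1\le1$, so (F2) gives $\mathbb E\sigma_1^2\le(\sqrt p+\sqrt q)^2+1$. Multiplying by $r$ proves both upper bounds.

For the lower bound, put $m=\lfloor\sqrt{q/r}\rfloor$. Split $\{1,\dots,rm\}$ into $r$ consecutive blocks of length $m$, and let $v$ be the normalized indicator of a block. We have $(J^\top J)_{ii}=J_{ii}^2+J_{i-1,i}^2$, with $J_{0,1}=0$, and $(J^\top J)_{i,i+1}=J_{ii}J_{i,i+1}$. Each entry of $J$ has variance at most one, so

$$
\mathbb E\|Jv\|^2\ge p-rm+\Big(1-\frac1m\Big)\Big(q-rm+2\sqrt{(p-rm)(q-rm)}\Big).
$$

Since $rm/q\le\sqrt{r/q}$ and $1/m\le2\sqrt{r/q}$, this is at least $(\sqrt p+\sqrt q)^2-O(\sqrt{pr})$. Summing over the $r$ orthonormal vectors and applying Ky Fan's maximum principle finishes the proof.

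**Part (b).** Let $Z\sim\mathcal N(0,1)$, and let $\xi$ be exponential of mean one. For $s\ge0$, define $\psi$ and $\mu$ by

$$
\mathbb P(Z^2>\psi(s))=e^{-s},\qquad \mu(s)=\mathbb E\,\psi(s+\xi)=\mathbb E[Z^2\mid Z^2>\psi(s)].
$$

Thus $\psi(\xi)$ has the law of $Z^2$, and $\mu(0)=1$.

**Lemma 1.** *The function $\mu$ is increasing and convex, with $\mu(1)>2.301$ and $\mu(\log47)>7.07$.*

*Proof.* At $x=\psi(s)$, the derivative $\psi'(s)$ is the ratio of the $\chi_1^2$ tail to its density:

$$
\psi'(s)=\int_0^\infty(1+y/x)^{-1/2}e^{-y/2}\,dy .
$$

This is positive and increases with $x$. Hence $\psi$ and $\mu$ are increasing and convex.

Write $\varphi$ and $Q$ for the normal density and upper tail. Then $\mathbb E[Z^2\mid|Z|>t]=1+t\varphi(t)/Q(t)$, and standard values give:

| $t$ | $\varphi(t)$ | $Q(t)$ | tail comparison | $1+t\varphi(t)/Q(t)$ |
|---|---|---|---|---|
| 0.9 | 0.266085… | 0.184060… | $2Q(t)>1/e$ | $>2.301$ |
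| 2.3 | 0.028327… | 0.010724… | $2Q(t)>1/47$ | $>7.07$ |

The tail comparisons show $\psi(1)>0.9^2$ and $\psi(\log47)>2.3^2$, which proves the two bounds. ∎

Put $n=Kr$. The squared DCT coefficients are distributed as $\psi(\xi_1),\dots,\psi(\xi_{K^2})$ with independent exponential $\xi_i$. Let $S$ be the $(n+1)$-st largest $\xi_i$. Given $S$, the $n$ larger values, in random order, are independent copies of $S+\xi$. The expected retained energy is therefore $n\,\mathbb E\mu(S)\ge n\mu(\mathbb ES)$. Since $K^2\ge48n$ and $n\ge48$,

$$
\mathbb ES=\sum_{j=n+1}^{K^2}\frac1j\ge\log\frac{K^2+1}{n+1}>\log47 .
$$

Lemma 1 completes the proof. ∎

## Appendix C: Proof of Theorem 1

We begin with a reduction that holds over both fields. If $\operatorname{dist}(x,X_j)\to0$ for every $x\in X$, the definition of $\Gamma$ gives

$$
\Gamma(g,X)\le\liminf_j\Gamma(g,X_j). \tag{2}
$$

**Lemma 2.** *An upper bound on $\mathcal G_{\mathbb F}(T)$, or on $\mathbb P(\Gamma(g,T\mathcal R_r)>t)$, that holds uniformly over invertible maps of $\mathbb F^{p\times q}$ holds for all linear $T$.*

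*Proof.* Let $S=(T^*T)^{1/2}$. The map $Sx\mapsto Tx$ is an isometry between the two ranges, so $S$ and $T$ give the same law of captured energy. Apply (2) and Fatou's lemma to the invertible maps $S+j^{-1}\mathrm{id}$. ∎

Now let $V=\mathbb C^d$ with $d\ge2$. Regard $\operatorname{Sym}^nV$ as the homogeneous polynomials of degree $n$ in a basis of $V$, with the inner product determined by $\langle u^n,v^n\rangle=\langle u,v\rangle^n$. For any orthonormal basis $e_1,\dots,e_d$, the elements $\binom n\nu^{1/2}e^\nu$ with $|\nu|=n$ form an orthonormal basis. For a cone $X\subseteq V$, set

$$
I_{n,m}(X)=\operatorname{span}\{x^mf:\ x\in X,\ f\in\operatorname{Sym}^{n-m}V\},\qquad \delta_n(X,s)=\frac{\dim I_{n,\lceil sn\rceil}(X)}{\dim\operatorname{Sym}^nV}.
$$

In the next two lemmas, $u$ is uniform on the unit sphere of $V$ and $0<s<1$.

**Lemma 3.** $\mathbb P(\Gamma(u,X)>s)\le\liminf_n\delta_n(X,s)$.

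*Proof.* The coordinates of $u^n$ are $\binom n\nu^{1/2}u^\nu$. By invariance under coordinate phases, they are orthogonal random variables. Since $\mathbb E|u^\nu|^2=\nu!(d-1)!/(n+d-1)!$, each has second moment $1/\dim\operatorname{Sym}^nV$. If $\Pi_n$ is the orthogonal projector onto $I_{n,\lceil sn\rceil}(X)$, it follows that

$$
\mathbb E\|\Pi_nu^n\|^2=\delta_n(X,s).
$$

Fix $u$ with $\Gamma(u,X)>s$. We can write $u=\sqrt\rho\,x+\sqrt{1-\rho}\,y$ with $x\in X$, with $x,y$ orthonormal, and with $\rho>s$. Then

$$
u^n=\sum_{j=0}^n\binom nj\rho^{j/2}(1-\rho)^{(n-j)/2}x^jy^{n-j}.
$$

The summands are orthogonal, with squared norms $\binom nj\rho^j(1-\rho)^{n-j}$. Let $v$ be the sum of those with $j\ge\lceil sn\rceil$. It lies in the range of $\Pi_n$ and satisfies $\langle u^n,v\rangle=\|v\|^2$. Hence

$$
\|\Pi_nu^n\|^2\ge\|v\|^2=\mathbb P\big(\operatorname{Bin}(n,\rho)\ge sn\big)\longrightarrow1 .
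$$

Fatou's lemma gives the claim. ∎

**Lemma 4.** *For $V=\mathbb C^{p\times q}$ with $q\ge2$,* $\ \limsup_n\delta_n(\mathcal R_r,s)\le\mathbb P(\Gamma(u,\mathcal R_r)\ge s)$.

*Proof.* Let $W_m$ be the sum of the components in (F4) with $\lambda_1+\dots+\lambda_r\ge m$. We claim that $I_{n,m}(\mathcal R_r)\subseteq W_m$.

The space $W_m$ is invariant under $GL_p$, and this group can move any $x\in\mathcal R_r$ into the first $r$ rows. So assume that $x$ is supported there. Each monomial of $x^mf$ in the matrix units then has at least $m$ factors from those rows. It is a weight vector with $w_1+\dots+w_r\ge m$. By (F4), its components outside $W_m$ vanish, which proves the claim.

Choose $\lambda$ with probability $\dim V^p_\lambda\dim V^q_\lambda/\dim\operatorname{Sym}^nV$. The claim gives

$$
\delta_n(\mathcal R_r,s)\le\mathbb P(\lambda_1+\dots+\lambda_r\ge sn).
$$

By the dimension formula, $\dim V^p_\lambda\dim V^q_\lambda$ is a polynomial in $\lambda_1,\dots,\lambda_q$ whose top homogeneous part is a positive multiple of $h(\lambda)$. Riemann sums show that $\lambda/n$ converges in law to the density proportional to $h$ on

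$$
\Big\{x_1\ge\dots\ge x_q\ge0,\ \sum_i x_i=1\Big\}.
$$

By (F3) and the homogeneity of $h$, this is the law of the squared singular values of $u$. Apply the portmanteau theorem to the closed set $\{x_1+\dots+x_r\ge s\}$. ∎

We can now prove the theorem. By Lemma 2, assume that $T$ is invertible. If $q=1$, then $T\mathcal R_r=\mathcal R_r$ and there is nothing to prove.

Otherwise, $T$ extends to a graded automorphism of the symmetric algebra, which maps $I_{n,m}(\mathcal R_r)$ onto $I_{n,m}(T\mathcal R_r)$. These spaces have equal dimensions, so Lemmas 3 and 4 give

$$
\mathbb P(\Gamma(u,T\mathcal R_r)>s)\le\mathbb P(\Gamma(u,\mathcal R_r)\ge s).
$$

This also holds for $s\ge1$, when the left side is zero.

Write $g=\|g\|u$, with independent radius and direction. Take $s=t/\|g\|^2$ and average over the radius. The radius has a density, so $\Gamma(g,\mathcal R_r)$ has no atom at $t>0$, and the stated inequality follows.

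Integrating over $t$ gives $\mathcal G_{\mathbb C}(T)\le\Lambda$. For a bilinear adapter, Proposition 1(a) with $r=1$ gives $\Lambda\le(\sqrt p+\sqrt q)^2\le2(p+q)$. ∎

## Appendix D: Proof of Theorem 2

By Lemma 2, assume that $T$ is invertible. For real $A$ of rank $r$, let $P_A$ be the orthogonal projector onto the $rp$-dimensional space

$$
E_A=\{T(BA):B\in\mathbb R^{p\times r}\}.
$$

The union of these spaces is $T\mathcal R_r$, so $\Gamma(g,T\mathcal R_r)=\sup_A\|P_Ag\|^2$.

Extend $T$ complex linearly. Each $E_A+iE_A$ lies in the image of the complex matrices of rank at most $r$. For $z=(g_1+ig_2)/\sqrt2$, Theorem 1 therefore gives

$$
\mathbb E\sup_A\|P_Az\|^2\le\Lambda. \tag{3}
$$

Moving the expectation over $g_2$ inside the supremum, we obtain

$$
2\Lambda\ge\mathbb E\sup_A\big(\|P_Ag_1\|^2+\|P_Ag_2\|^2\big)\ge\mathcal G_{\mathbb R}(T)+rp .
$$

Together with Proposition 1(a), this proves the first assertion.

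For a bilinear adapter, take $r=1$ and $p+q=N$, with $q\le p$. Then $p+2q\le3N/2$ and $4\sqrt{pq}\le2N$, so the gain is at most $7N/2$. For $N\le2Kr$ this is at most $7Kr$, and Proposition 1(b) gives the last assertion. ∎

## Appendix E: Derivation of Proposition 2

Fix a staircase $\pi$, and suppose first that $X$ is nonzero exactly on $\pi$. Each step of $\pi$ enters a new row or a new column. Proceeding along it, we can choose real numbers satisfying

$$
b_ia_j=X_{ij},\qquad u_i+v_j=(i-j)^2\qquad\text{for all }(i,j)\in\pi .
$$

Put $c_{ij}=(i-j)^2-u_i-v_j$. Let $i_j$ be the row in which $\pi$ passes from column $j$ to column $j+1$. The difference $c_{i,j+1}-c_{ij}$ is affine in $i$ with slope $-2$, and it vanishes at $i=i_j$. Hence

$$
c_{i,j+1}-c_{ij}=2(i_j-i).
$$

Row $i$ meets $\pi$ in an interval of columns $[j^-,j^+]$, on which $c_{ij}=0$. We have $i_j>i$ for $j\ge j^+$, and $i_j<i$ for $j<j^-$. Therefore $c_{ij}\ge2$ off $\pi$.

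Masking the rank-one matrix with entries $(b_ie^{\tau u_i})(a_je^{\tau v_j})$ gives the entries $b_ia_je^{-\tau c_{ij}}$, which converge to those of $X$. By density, the distance from $M_\tau\odot\mathcal R_1$ also tends to zero when $X$ has zeros on $\pi$.

A matrix supported on $U\in\mathcal U_r$ is a sum of $r$ matrices, each supported on one staircase. This proves the first assertion. Inequality (1) follows from (2), Fatou's lemma and the orthogonality of $\mathcal D$. ∎

## Appendix F: Proof of Theorem 3

By Lemma 1, $\mu$ has a supporting line at $s=1$. Write it as

$$
\mu(s)\ge\alpha+\gamma(s+1)\quad(s\ge0),\qquad \alpha+2\gamma=\mu(1).
$$

Taking $s=0$ gives $\alpha+\gamma\le1$. Since $\mu(1)>2$, we get $\gamma>1$ and $\alpha<0$.

Let $Y=\alpha+\gamma\xi$, so that $\mathbb EY\le\mathbb EZ^2$. For any real $c$, the event $\{Y>c\}$ equals $\{\xi>s\}$ almost surely for some $s\ge0$. Thus

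$$
\mathbb E(Y-c)_+=e^{-s}\big(\alpha+\gamma(s+1)-c\big)\le e^{-s}(\mu(s)-c)\le\mathbb E(Z^2-c)_+ .
$$

As a function of a single weight $w$, the maximum in (1) is a constant plus either $w$ or $(w-c)_+$. Replacing the weights one at a time by independent copies of $Y$ therefore cannot increase its mean.

Every $U\in\mathcal U_r$ has at most $2Kr$ cells. Using $\alpha<0$, (F1) and Proposition 1(a), we obtain

$$
\liminf_{\tau\to\infty}\mathcal G_{\mathbb R}(T_\tau)\ge2Kr\alpha+\gamma\Lambda\ge\Big(2\mu(1)-O\big(\sqrt{r/K}\big)\Big)Kr .
$$

Since $2\mu(1)>4.602$, this exceeds $4.6Kr$ when $r/K$ is below a suitable absolute constant. The bound for LoRA is Proposition 1(a). ∎

## Appendix G: Proof of Theorem 4

Appendix D discarded the fluctuations of the imaginary part of $z$. The next lemma accounts for them.

**Lemma 5.** *Let $\mathcal P$ be a nonempty family of at most $e^H$ real orthogonal projectors of rank at most $k$, where $H,k\ge1$. For $z=(g_1+ig_2)/\sqrt2$,*

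$$
\mathbb E\max_{P\in\mathcal P}\|Pg_1\|^2=\mathbb E\max_{P\in\mathcal P}\Big(\sqrt2\,\|Pz\|^2-(\sqrt2-1)\operatorname{tr}P\Big)+O\big(k^{1/4}H^{3/4}+H\big).
$$

*Proof.* For $0\le\theta\le\pi/4$ and $\beta>0$, put $(w_1,w_2)=(\cos\theta,\sin\theta)$ and

$$
X_\theta(P)=\operatorname{tr}P+\sum_{c=1}^2w_c\big(\|Pg_c\|^2-\operatorname{tr}P\big),\qquad F(\theta)=\frac1\beta\,\mathbb E\log\sum_Pe^{\beta X_\theta(P)}.
$$

The two expectations in the lemma are $\mathbb E\max X_0$ and $\mathbb E\max X_{\pi/4}$. Moreover, $0\le F(\theta)-\mathbb E\max X_\theta\le H/\beta$.

Let $\omega_P$ be the probability weights proportional to $e^{\beta X_\theta(P)}$, and let $\bar P=\sum_P\omega_PP$. Then $\nabla_{g_c}\omega_P=2\beta w_c\,\omega_P(P-\bar P)g_c$. Gaussian integration by parts gives

$$
\mathbb E\sum_P\omega_P\big(\|Pg_c\|^2-\operatorname{tr}P\big)=\mathbb E\sum_P\langle Pg_c,\nabla_{g_c}\omega_P\rangle=\beta w_c\,\mathbb E\sum_{P,P'}\omega_P\omega_{P'}\|(P-P')g_c\|^2 .
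$$

With $Y_{P,P'}=\|(P-P')g_2\|^2-\|(P-P')g_1\|^2$, it follows that

$$
F'(\theta)=\beta w_1w_2\,\mathbb E\sum_{P,P'}\omega_P\omega_{P'}Y_{P,P'},\qquad |F'(\theta)|\le\beta\,\mathbb E\max_{P,P'}|Y_{P,P'}| .
$$

The eigenvalues $\eta_j$ of $(P-P')^2$ lie in $[0,1]$, and at most $2k$ of them are nonzero. For $|s|\le1/4$,

$$
\mathbb Ee^{sY_{P,P'}}=\prod_j(1-4s^2\eta_j^2)^{-1/2}\le e^{8ks^2}.
$$

Summing over pairs and signs, and applying Jensen's inequality, gives

$$
\mathbb E\max_{P,P'}|Y_{P,P'}|\le\frac{2H+\log2}s+8ks\qquad(0<s\le1/4).
$$

At $s=\frac14\min(1,\sqrt{H/k})$, this is $O(\sqrt{kH}+H)$. The total error is thus $O\big(H/\beta+\beta(\sqrt{kH}+H)\big)$. Optimizing over $\beta$ proves the lemma. ∎

**Upper bound.** By Lemma 2, assume that $T$ is invertible. Put $d=pq$ and $k=rp$, and use the projectors $P_A$ of Appendix D. We need a finite subfamily whose size is bounded independently of $T$.

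The $d\times k$ matrix $L_A$ of the map $B\mapsto T(BA)$ is linear in the $rq$ entries of $A$. For $A$ of rank $r$,

$$
P_A=\frac{R(A)}{\Delta(A)},\qquad R(A)=L_A\operatorname{adj}(L_A^\top L_A)L_A^\top,\qquad \Delta(A)=\det(L_A^\top L_A)>0 .
$$

Both $R$ and $\Delta$ have degree at most $2k$. Apply (F5) to the polynomials

$$
R(A)_{ab}-\frac j{d^2}\Delta(A),\qquad 1\le a,b\le d,\quad j\in\mathbb Z,\quad |j|\le d^2 .
$$

Since $k\le d\le p^2$, they realize at most $e^H$ sign patterns, with $H=O(rq\log p)$.

Choose one $A$ of rank $r$ for each pattern realized by such matrices, and let $\mathcal P$ consist of the corresponding projectors. Projector entries lie in $[-1,1]$. Two projectors with the same pattern therefore differ by at most $d^{-2}$ in each entry, and so by at most $1/d$ in operator norm. As $\mathbb E\|g_1\|^2=d$,

$$
\mathcal G_{\mathbb R}(T)\le\mathbb E\max_{P\in\mathcal P}\|Pg_1\|^2+1 .
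$$

Every $P\in\mathcal P$ has trace $rp$. Lemma 5 and (3) now give, uniformly in $T$,

$$
\mathcal G_{\mathbb R}(T)\le\sqrt2\,\Lambda-(\sqrt2-1)rp+O(\varepsilon).
$$

**Lower bound.** Let $\mathcal P$ consist of the coordinate projectors onto the sets in $\mathcal U_r$. A staircase is determined by the $q-1$ rows in which it changes column, so $|\mathcal P|\le p^{rq}$. Each projector has rank at most $r(p+q)\le2rp$.

The variables $|z_{ij}|^2$ are independent exponentials of mean one, so (F1) gives $\mathbb E\max_P\|Pz\|^2=\Lambda$. By (1) and Lemma 5,

$$
\liminf_{\tau\to\infty}\mathcal G_{\mathbb R}(T_\tau)\ge\sqrt2\,\Lambda-(\sqrt2-1)r(p+q)-O(\varepsilon).
$$

Since $rq=O(\varepsilon)$, this matches the upper bound.

**Asymptotics.** If $q\log^3p=o(p)$, then

$$
\frac{\varepsilon}{r\sqrt{pq}}=\Big(\frac{q\log^3p}p\Big)^{1/4}+\Big(\frac{q\log^2p}p\Big)^{1/2}\longrightarrow0 .
$$

If also $r=o(q)$, Proposition 1(a) shows that $\Lambda$ and $\mathcal G_{\mathbb R}(\mathrm{id})$ both equal $rp+(2+o(1))r\sqrt{pq}$. Substituting gives the last assertion. ∎
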